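# Control Time on Graphs for Bilinear Systems over the Special Orthogonal Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the time needed to control a bilinear system over $\mathrm{SO}(n)$ whose drift and unbounded controls are described by two interaction graphs. We assume that every component of the controlled graph has at least three nodes and that the union graph is connected, in which case the system is known to be controllable. We first show that every rotation can be reached in time $O(n/\mu)$, where $\mu$ is the weakest nonzero drift coupling between components, and that this order is attained. We then assume that the component sizes are bounded, that the graph formed by the components has degree at most $d$, and that the couplings are of order one. If this graph is a $d$-regular, locally tree-like spectral expander, the control time is
$$n\exp\Big(-\sqrt{\log(d-1)\,\log n}+O\big((\log n)^{1/4}\big)\Big).$$
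No graph of degree at most $d$ is faster, up to the error term. Expansion therefore saves more than any power of $\log n$, but less than any power of $n$. Examples include trees, tori, random regular graphs and Cayley graphs.

## 1 Introduction

The controllability of a bilinear system over a compact connected Lie group is decided by the Lie algebra rank condition [2]. That condition does not say how long the control takes. When the controls are unbounded, the subgroup they generate can be traversed arbitrarily fast, and all the time is spent waiting for the drift. The minimum time is known when the fast subgroup comes from a symmetric space [4], but it is hard to determine for networks with many subsystems.

Graph theory has made the rank condition easy to check for many such networks [1, 5, 6, 7]. Wang, Li, Li, Petersen and Shi [1] attach a drift graph and a controlled graph to a system over $\mathrm{SO}(n)$. They prove that if each component of the controlled graph has at least three nodes, then the system is controllable exactly when the union of the two graphs is connected. Their criterion treats a path, a lattice and an expander alike. It is natural to ask whether the shape of the graph affects the time needed to reach every rotation, and by how much.

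The closest results that we know come from quantum control. For systems over $\mathrm U(n)$ with fast diagonal controls and a connected drift graph, Lee, Arenz, Burgarth and Rabitz [8] bound the control time by $O(n^3/\mu)$, where $\mu$ is the weakest coupling. Commutator lower bounds appear in [9]. On a path, any unitary matrix is a product of $O(n)$ layers of two-node rotations [10, 11]. For the special task of implementing permutations, bounds in terms of cuts and bottlenecks are given in [12, 13]. These results do not decide whether a well-connected sparse graph can be controlled in sublinear time.

In this paper, we estimate the control time of the systems in [1]. We prove that connectivity alone gives a linear bound, for any degrees and component sizes. When degrees, component sizes and couplings are bounded, we prove a lower bound in terms of the growth of balls, and an upper bound that also involves the routing number. On locally tree-like regular expanders the two bounds agree to leading order in the exponent, and the gain over linear time is $\exp((1+o(1))\sqrt{\log(d-1)\log n})$. The gain comes from very small rotations between distant nodes, many of which can be produced simultaneously.

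Several tools are borrowed. These are the reduction by a fast subgroup [4], decoupling by averaging [8, 15], high-order product formulas [16], randomized product formulas [17], Maurey's empirical method [18], weighted norms of Lieb–Robinson type [19], and counting as a source of time bounds [20]. The main new steps are the covering estimate of Lemma 4 and the construction in Lemmas 7 and 8 that matches it.

Section 2 introduces the model and the graph notions. Section 3 treats general graphs, and Section 4 treats graphs of bounded degree. Section 5 concludes. The proofs are in the appendix.

## 2 Preliminaries

### 2.1 Bilinear Systems and Their Control Time

Let $\mathrm V=\{1,\dots,n\}$, let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$, and put $B_{ij}=e_ie_j^\top-e_je_i^\top$. We consider the system
$$\dot X(t)=\Big(A+\sum_{\{i,j\}\in \mathrm E_{\rm contr}}u_{ij}(t)B_{ij}\Big)X(t),\qquad X(0)=I,\tag{1}$$
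over $\mathrm{SO}(n)$. Here $A\in\mathfrak{so}(n)$, and the controls $u_{ij}$ are piecewise constant with no bound on their values. The controlled graph is $\mathrm G_{\rm contr}=(\mathrm V,\mathrm E_{\rm contr})$. The drift graph $\mathrm G_{\rm drift}$ has an edge $\{i,j\}$ whenever $A_{ij}\ne0$. Let $\mathcal R_{\le T}$ be the set of matrices attainable in time at most $T$.

**Definition 1.** The *control time* of (1) is $T^*=\inf\{T:\mathcal R_{\le T}=\mathrm{SO}(n)\}$.

The following assumption holds throughout.

**Assumption 1.** The components $\mathrm V_1,\dots,\mathrm V_m$ of $\mathrm G_{\rm contr}$ have at least three nodes each, $m\ge2$, and $\mathrm G_{\rm drift}\cup\mathrm G_{\rm contr}$ is connected.

By [1, Theorem 2], the system then satisfies the Lie algebra rank condition. Consequently $\mathcal R_{\le\varepsilon}$ has nonempty interior for every $\varepsilon>0$ [3].

Let $\mathbf K=\prod_a\mathrm{SO}(\mathrm V_a)$, with Lie algebra $\mathfrak k$. Let $\widetilde A$ be obtained from $A$ by deleting the diagonal blocks, so that $A-\widetilde A\in\mathfrak k$. Let $\mu$ be the least absolute value of a nonzero entry of $\widetilde A$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural.

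### 2.2 Graph Theory

**Definition 2.** The *component graph* $\Gamma$ has vertices $1,\dots,m$. Two vertices $a\neq a'$ are adjacent if a drift edge joins $\mathrm V_a$ to $\mathrm V_{a'}$.

The graph $\Gamma$ is connected. For nodes $i,j\in\mathrm V$, let $\operatorname{dist}(i,j)$ be the distance in $\Gamma$ between their components. Let $v(r)$ be the number of vertices in a ball of radius $r$ in $\Gamma$, averaged over all centers.

Place one token on each vertex of $\Gamma$. In one round, tokens may be exchanged along the edges of a matching. The *routing number* $\operatorname{rt}(\Gamma)$ is the least number of rounds within which every permutation can be realized.

A $d$-regular graph is a *$\delta$-expander* if all its adjacency eigenvalues, apart from one copy of $d$, lie in $[-d+\delta,d-\delta]$. Alon, Chung and Graham [14] proved that such a graph on $m$ vertices satisfies
$$\operatorname{rt}(\Gamma)=O\big(d^2\delta^{-2}\log^2m\big).\tag{2}$$

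## 3 Control Time on General Graphs

### 3.1 Main Results

The first result is a quantitative form of the connectivity criterion.

**Theorem 1.** *Under Assumption 1, $T^*\le 90\pi n/\mu$.*

The constant does not depend on the degrees, on the component sizes, or on the largest entry of $A$. The order cannot be improved in general, because of the following elementary cut bound. Related bounds for routing appear in [12, 13].

**Proposition 1.** *Let $\mathrm S$ be a nonempty union of components with $|\mathrm S|\le n/2$. Then*
$$T^*\ \ge\ \frac{|\mathrm S|}{\sum_{i\in \mathrm S,\ j\notin \mathrm S}|A_{ij}|}.$$

### 3.2 Examples

Every connected graph $\Gamma$ on $m\ge2$ vertices is a component graph. Take $n=3m$, control the edges $\{3a-2,3a-1\}$ and $\{3a-1,3a\}$, and let $A=\sum B_{3a,3a'}$, summed over the edges of $\Gamma$. All our examples refer to this system.

**Example 1.** Let $\Gamma$ be a path or a complete binary tree. Removing one edge separates at least $(m-1)/2$ vertices on each side. Hence
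$$(n-3)/2\le T^*\le90\pi n.$$
The binary tree has logarithmic diameter, yet its control time has the same order as that of the path.

## 4 Control Time on Graphs of Bounded Degree

We now fix constants $d\ge3$, $s\geq 3$ and $\beta\ge1$, and add the following assumption.

**Assumption 2.** Each component has at most $s$ nodes, $\Gamma$ has maximum degree at most $d$, and the nonzero entries of $\widetilde A$ have absolute values in $[1,\beta]$.

Below, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $d,s,\beta$ and, where these occur, on $b,c_0,\delta$. The same holds for implied constants. Theorems 2–4 are asserted for all $n$ above a threshold depending on these parameters.

### 4.1 Main Results

The growth of balls limits the possible gain over linear time. Define
$$S(\Gamma)=\min_{1\le \ell\le\log n}\Big(\sqrt n\;v(1)v(2)\cdots v(\ell)\Big)^{1/\ell},$$
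where $\ell$ ranges over integers.

**Theorem 2.** *Under Assumptions 1 and 2,*
$$T^*\ \ge\ \frac{c\,n}{S(\Gamma)\,(\log n)^{5/2}}.$$
*In particular, if $b>1$ and $v(k)\le c_0b^k$ for all $k$, then*
$$T^*\ \ge\ c\,n\,(\log n)^{-5/2}\exp\big(-\sqrt{\log b\,\log n}\big).\tag{3}$$

Since $v(k)\le3(d-1)^k$, the bound (3) always holds with $b=d-1$.

For the upper bound, call $b>1$ an *admissible rate* if either $b=d-1$, or $\Gamma$ is a Cayley graph with $v(k)\le c_0b^k$ for all $k$. Put
$$r_b=\sqrt{\log n/\log b}.$$

**Theorem 3.** *Under Assumptions 1 and 2, every admissible rate $b$ satisfies*
$$T^*\ \le\ \frac{n\,\operatorname{rt}(\Gamma)}{v(r_b)}\,\exp\big(C(\log n)^{1/4}\big).$$

The two bounds meet on expanders.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $\Gamma$ be a $d$-regular $\delta$-expander.*

*(i) We have $n\,e^{-C\sqrt{\log n}}\le T^*\le n\,e^{-c\sqrt{\log n}}$.*

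*(ii) If $b$ is an admissible rate and $v(r_b)\ge b^{r_b}/c_0$, then*
$$\log\frac n{T^*}=\sqrt{\log b\,\log n}+O\big((\log n)^{1/4}\big).\tag{4}$$

*(iii) If $\Gamma$ is locally tree-like, in the sense that at least half of its balls of radius $r_{d-1}$ induce trees, then (4) holds with $b=d-1$.*

**Remark 1.** The exponent can be understood as follows. In a time of order $\ell$, a node can be rotated independently against about $b^\ell$ nearby nodes, through angles of about $b^{-\ell^2/2}$. The logarithm of a typical rotation has entries of about $n^{-1/2}$. These two sizes agree at $\ell=r_b$, and then $b^\ell=\exp\sqrt{\log b\log n}$.

**Remark 2.** Consider protocols made of layers, each of which is an element of $\mathbf K$ or a product of rotations on disjoint edges. Under Assumption 2, a layer has $O(n)$ parameters. By Sard's theorem, at least $cn$ layers are needed to cover $\mathrm{SO}(n)$, on every graph. Theorem 4 thus separates control time from the number of layers by more than any power of $\log n$.

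### 4.2 Examples

**Example 2.** Let $\Gamma$ be a discrete torus with equal sides, of fixed dimension $D\geq2$. Taking $\ell=\lfloor\log n\rfloor$ gives $S(\Gamma)\le C(\log n)^D$. Therefore
$$c\,n/(\log n)^{D+5/2}\le T^*\le90\pi n.$$
Proposition 1 gives only the order $n^{1/D}$ here.

**Example 3.** Let $\Gamma$ be a uniformly random $d$-regular graph. With probability tending to one, it is a $\delta$-expander for some $\delta=\delta(d)>0$ [21]. In the configuration model, exploring a given ball of radius $r_{d-1}$ exposes $n^{o(1)}$ edges, and so closes a cycle with probability $n^{-1+o(1)}$. Markov's inequality shows that the graph is locally tree-like with probability tending to one. Conditioning on simplicity, an event whose probability is bounded away from zero, preserves this. Hence (4) holds with $b=d-1$, with probability tending to one.

The same formula holds for the nonbipartite Ramanujan graphs of [22], which have logarithmic girth. By (3), these families are optimal among all graphs of degree at most $d$, up to the error term.

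**Example 4.** For a large prime $p$, let $\Gamma$ be the cubic Cayley graph of $\mathrm{PSL}_2(\mathbb F_p)$ generated by
$$\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad\begin{pmatrix}0&-1\\1&1\end{pmatrix}^{\pm1}.$$
The second eigenvalue is bounded away from $3$ by Selberg's theorem [23]. The least eigenvalue is at least $-2$, because $\Gamma$ is the union of a perfect matching and disjoint triangles.

Balls in $\mathrm{PSL}_2(\mathbb Z)=\mathbb Z_2*\mathbb Z_3$ have size $\Theta(2^{k/2})$. They map onto the balls of $\Gamma$, injectively for $k\le c\log p$. Hence (4) holds with $b=\sqrt2$, whereas a random cubic graph has $b=2$. Two expanders of the same degree can thus have different exponents.

## 5 Conclusions

We have shown that the connectivity criterion of [1] over $\mathrm{SO}(n)$ already implies a linear control time. With bounded degrees, component sizes and couplings, the shape of the graph can reduce this time by a factor of at most $e^{O(\sqrt{\log n})}$. We determined the leading constant in this exponent for locally tree-like regular expanders, and for Cayley expanders with a given exponential growth rate. We have not determined the exact order of the error term in (4), or the power of $\log n$ on tori. Graphs of growing degree are also of interest, and Theorems 2–4 do not cover them.

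## Appendix

### A. Fast Motions and Decoupling

Define
$$\tau_+(X)=\inf\{T: X\in\overline{\mathcal R_{\le T}}\},\qquad \tau(X)=\max\{\tau_+(X),\tau_+(X^{-1})\}.$$
Both functions are subadditive under products and lower semicontinuous. Let $\mathcal C$ be the set of $H\in\mathfrak{so}(n)$ such that $\tau_+(e^{tH})\le t$ for all $t\ge0$.

**Lemma 1.** *(i) The function $\tau$ vanishes on $\mathbf K$.*

*(ii) The set $\mathcal C$ is convex and contains $\widetilde A$. It is invariant under conjugation by $\mathbf K$ and under translation by $\mathfrak k$.*

*(iii) We have $T^*\le\sup_X\tau(X)$.*

*Proof.* For a controlled edge, $e^{\theta B_{ij}}=\lim_{\varepsilon\to0}e^{\varepsilon A+\theta B_{ij}}$. These rotations generate $\mathbf K$, which proves (i). Part (ii) follows from (i), from $A\in\mathcal C$, and from the Trotter product formula.

For (iii), let $T>\sup\tau$, so that $\mathcal R_{\le T}$ is dense. Let $\mathcal O\subset\mathcal R_{\le\varepsilon}$ be open and nonempty. For each $X$, the open set $X\mathcal O^{-1}$ meets $\mathcal R_{\le T}$. Hence $X\in\mathcal R_{\le T+\varepsilon}$. ∎

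**Lemma 2.** *If $D$ is block diagonal with respect to the components and $\|D\|\le1$, then $\frac19D\widetilde AD^\top\in\mathcal C$.*

*Proof.* Let $k\ge3$. The convex hull of $\mathrm{SO}(k)$ contains $0$, the Haar mean. If $O$ is orthogonal with $\det O=-1$, then the hull also contains
$$\frac1k\sum_{i=1}^k O(I-2e_ie_i^\top)=\Big(1-\frac2k\Big)O.$$
So it contains $O/3$ for every orthogonal $O$. By the singular value decomposition, it contains $M/3$ whenever $\|M\|\le1$.

We can therefore choose a random $Q\in\mathbf K$ with independent blocks and mean $D/3$. The diagonal blocks of $\widetilde A$ vanish, so $\mathbb E[Q\widetilde AQ^\top]=\frac19D\widetilde AD^\top$. Now apply Lemma 1(ii). ∎

### B. Proof of Theorem 1

Let $\mathrm T$ be a depth-first spanning tree of the union graph. Two children of the same node of $\mathrm T$ are never adjacent in the union graph.

*Step 1.* We show that every skew matrix $H$ supported on the edges of $\mathrm T$ satisfies
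$$\tau(e^H)\le\frac{18}{\mu}\max_{i,j}|H_{ij}|.\tag{5}$$

Split the edges of $\mathrm T$ according to the parity of the depth of the parent. Each of the two parts is a union of disjoint stars. Suppose that $H$ is supported on one part, with entries of absolute value at most $\mu/9$.

Give the stars independent uniform signs, and define a diagonal matrix $D$ as follows. For a star with center $i$ and sign $\epsilon$, set $D_{ii}=\epsilon$. For each child $j$ of $i$ in a different component, set $D_{jj}=9\epsilon H_{ij}/A_{ij}$. All other entries are zero. Then $\|D\|\le1$.

In $D\widetilde AD^\top$, entries between different stars have mean zero, and entries between children of one center vanish. Thus $\frac19\mathbb E[D\widetilde AD^\top]$ differs from $H$ by an element of $\mathfrak k$. Lemmas 1 and 2 give $H\in\mathcal C$. The same holds for $-H$, and averaging over the two parts gives (5).

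*Step 2.* Let $d_{\mathrm T}$ be the distance in $\mathrm T$. Relabel the nodes in depth-first postorder. Then $j,\dots,n$ span a subtree $\mathrm T_j$, and
$$\sum_jd_{\mathrm T}(j,j+1)\le2(n-1).$$

We reduce a given $X\in\mathrm{SO}(n)$ to $I$ by $n-1$ sweeps of left multiplications. Before sweep $j$, the first $j-1$ columns are $e_1,\dots,e_{j-1}$. Column $j$ is therefore a unit vector supported on $\mathrm T_j$.

Root $\mathrm T_j$ at $j$, and visit its nodes by decreasing distance from $j$. At a node $i$ that has children, apply a rotation
$$\exp\big(\theta(e_iu^\top-ue_i^\top)\big),\qquad|\theta|\le\pi,$$
where $u$ is a unit vector supported on the children. Choose it so that, in column $j$, the entries at the children become zero and the entry at $i$ becomes nonnegative. The sweep turns column $j$ into $e_j$ and preserves the earlier columns. After the last sweep the matrix is $I$, since its determinant is one.

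*Step 3.* We run the sweeps in parallel. Put $t_1=n$ and $t_{j+1}=t_j+d_{\mathrm T}(j,j+1)+2$. Assign the rotation of sweep $j$ at node $i$ to the slot $t_j-d_{\mathrm T}(i,j)$. All slots lie between $1$ and $5n$.

Sweep $j$ involves a node $x$ only in the slots $t_j-d_{\mathrm T}(x,j)$ and $t_j-d_{\mathrm T}(x,j)+1$. By the triangle inequality,
$$t_{j+1}-d_{\mathrm T}(x,j+1)\ge t_j-d_{\mathrm T}(x,j)+2.$$
Hence rotations with a common node occupy different slots, in their original order. The rescheduling therefore leaves the product unchanged.

The rotations in one slot have disjoint supports. Their product is $e^H$, with $H$ supported on $\mathrm T$ and $|H_{ij}|\le\pi$. By (5), $\tau(X)\le5n\cdot18\pi/\mu$. Lemma 1(iii) completes the proof. ∎

### C. Proof of Proposition 1

Let $\Pi$ be the coordinate projection onto $\mathrm S$. Along a trajectory, put $Q=X\Pi X^\top$ and $f=\operatorname{tr}(\Pi Q)$. The controlled terms commute with $\Pi$, so $\dot f=\operatorname{tr}([\Pi,A]Q)$.

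The off-diagonal entries of an orthogonal projection have absolute value at most $1/2$. Hence
$$|\dot f|\le\sum_{i\in \mathrm S,\,j\notin \mathrm S}|A_{ij}|.$$
Initially $f=|\mathrm S|$. At a signed permutation matrix in $\mathrm{SO}(n)$ that maps $\mathrm S$ into its complement, $f=0$. The bound follows. ∎

### D. Proof of Theorem 2

We first record that $\mathrm{SO}(n)$ is hard to cover.

**Lemma 3.** *For $n\ge4$, covering $\mathrm{SO}(n)$ requires at least $e^{n^2/128}$ Frobenius balls of radius $\sqrt n/2$, even if the centers are arbitrary matrices.*

*Proof.* Two rotations $X_0,X$ in one ball satisfy $\operatorname{tr}(X_0^\top X)\ge n/2$. It suffices to show that a Haar random $X$ has $\operatorname{tr}X\ge n/2$ with probability at most $e^{-n^2/128}$.

This event implies $\sum_{j\le\lceil3n/4\rceil}X_{jj}\ge n/4$. For each such $j$, given the previous columns, column $j$ is uniform on the unit sphere of a subspace of dimension $k=n-j+1>n/4$. Its conditional moment generating function satisfies
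$$\mathbb E\,e^{\lambda X_{jj}}\le e^{\lambda^2/2k}\le e^{2\lambda^2/n}.$$
The probability is thus at most $e^{2\lambda^2-\lambda n/4}$. Take $\lambda=n/16$. ∎

Let $\mathcal P$ be the set of time-one propagators of $\dot Y=H(t)Y$, where $H(t)$ is piecewise continuous and skew, vanishes on pairs with $\operatorname{dist}>1$, and has absolute row sums at most one.

**Lemma 4.** *Let $t_1\le\dots\le t_\ell\le1$ be integer powers of two. There is a subset $\mathcal P_0\subset\mathcal P$ such that every element of $\mathcal P$ is within operator distance $e^{\ell+2}t_1\cdots t_\ell$ of $\mathcal P_0$, and*
$$\log|\mathcal P_0|\le Cn\Big(\log(n\ell)+\ell\log\frac1{t_1}\Big)\sum_{k=1}^\ell\frac{v(k)}{t_k}.$$

*Proof.* Put $t_{\ell+1}=1$ and $\xi=t_1^{2\ell+1}/(n\ell)$. The *intervals of level $k$* are those obtained by cutting $[0,1]$ into pieces of length $t_k$. Write $U(J)$ for the propagator over an interval $J$.

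Given $H(\cdot)$, record the integer $\lfloor U(J)_{ij}/\xi\rfloor$ for every $k\le\ell$, every interval $J$ of level $k$, and every pair with $\operatorname{dist}(i,j)\le k$. There are at most $s^2n\sum_kv(k)/t_k$ such integers, each with at most $4/\xi$ possible values. Form $\mathcal P_0$ by choosing one propagator for each record that occurs. It remains to compare two evolutions $U,U'$ with the same record.

For $z\ge1$, let $|M|_z$ be the largest row or column sum of the matrix with entries $|M_{ij}|z^{\operatorname{dist}(i,j)}$. This norm is submultiplicative and dominates $\|M\|$. Since $|H(t)|_z\le z$, we have $|U(J)|_z\le e^{z|J|}$.

Put $\Delta(J)=U(J)-U'(J)$. Let $\delta_k$ be the maximum of $|\Delta(J)|_{1/t_k}$ over the intervals of level $k$. Then $\delta_1\le2e$.

Let $J$ have level $k\le\ell$. The entries of $\Delta(J)$ at distance at most $k$ have absolute value at most $\xi$. The other entries are at distance at least $k+1$. Therefore
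$$|\Delta(J)|_{1/t_{k+1}}\le(t_k/t_{k+1})^{k+1}\delta_k+n\xi t_1^{-\ell}.$$
An interval of level $k+1$ consists of $t_{k+1}/t_k$ intervals $J$ of level $k$. Its difference $\Delta$ is the sum of the telescoping terms
$$U(\text{part after }J)\,\Delta(J)\,U'(\text{part before }J).$$
The two outer factors have $|\cdot|_{1/t_{k+1}}$-norms with product at most $e$. Hence
$$\delta_{k+1}\le e\,(t_k/t_{k+1})^{k}\,\delta_k+e\,n\xi t_1^{-\ell-1}.$$
Since $\prod_{k=1}^\ell(t_k/t_{k+1})^k=t_1\cdots t_\ell$, we obtain
$$\delta_{\ell+1}\le2e^{\ell+1}t_1\cdots t_\ell+e^\ell t_1^\ell\le e^{\ell+2}t_1\cdots t_\ell.\qquad∎$$

We now prove the theorem in three steps.

*Step 1. A coarse net and a fine net.* Write $S=S(\Gamma)$, and let $\ell$ attain the minimum in its definition. Then $v(\ell)\le S$. This is clear if $\ell=1$, and otherwise it follows by comparison with $\ell-1$.

Comparison with $\lceil\sqrt{\log n}\rceil$ gives $S\le e^{C\sqrt{\log n}}$. Also $S\ge n^{1/2\ell}$. Hence $p:=n^{-1/\ell}$ satisfies
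$$1/p\le e^{C\sqrt{\log n}},\qquad \ell\ge c\sqrt{\log n},\qquad1/p\le e^{C\ell}.$$

For $1\le\lambda\le e^{C\sqrt{\log n}}$, apply Lemma 4 with $t_k$ the largest power of two not exceeding $v(k)/(\lambda S)$. Then $t_1\cdots t_\ell\le\lambda^{-\ell}/\sqrt n$. We obtain a net $\mathcal P_\lambda\subset\mathcal P$ of accuracy $e^2(e/\lambda)^\ell/\sqrt n$ with
$$\log|\mathcal P_\lambda|\le Cn\lambda S(\log n)^{5/2}.\tag{6}$$

Fix a constant $\lambda$ so large that $\varepsilon=e^2(e/\lambda)^\ell/\sqrt n$ satisfies $n\varepsilon^2/p\to0$. The coarse net $\mathcal P_\lambda$ has accuracy $\varepsilon$. The fine net $\mathcal P_{\lambda/p}$ has accuracy $\varepsilon/n$.

*Step 2. Approximating a trajectory.* Suppose that $\mathcal R_{\le T}=\mathrm{SO}(n)$. Write a solution of (1) as $X=QY$, where $Q(t)\in\mathbf K$ solves (1) with drift $A-\widetilde A$. Then
$$\dot Y=Q^\top\widetilde AQ\,Y.$$
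This generator is supported on pairs at distance one, and its absolute row sums are at most $\rho=ds^2\beta$.

Put $N=\lceil\rho T\rceil$. We may assume $N\le n$, since otherwise the theorem is immediate. After rescaling time, every $X\in\mathrm{SO}(n)$ has the form
$$X=QU_N\cdots U_1,\qquad Q\in\mathbf K,\quad U_j\in\mathcal P.$$

Let $G_j$ and $F_j$ approximate $U_j$ in the coarse and fine nets, respectively. The product $F=F_N\cdots F_1$ is within operator distance $\varepsilon$ of $U_N\cdots U_1$. Take independent Bernoulli variables $\chi_j$ of mean $p$, and put
$$W_j=G_j+\frac{\chi_j}p(F_j-G_j),\qquad W=W_N\cdots W_1.$$
Then $\mathbb EW_j=F_j$ and $\mathbb E[W_j^\top W_j]\preceq(1+4\varepsilon^2/p)I$. By independence,
$$\mathbb E\|W-F\|_F^2=\mathbb E\|W\|_F^2-n\le n\big((1+4\varepsilon^2/p)^N-1\big)=o(n).$$
By Markov's inequality, some outcome has both $\sum_j\chi_j\le3pN$ and $\|W-F\|_F=o(\sqrt n)$.

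*Step 3. Counting.* Such a matrix $W$ is determined by the $\chi_j$, the $G_j$, and at most $3pN$ of the $F_j$. By (6), the logarithm of the number of possibilities is at most $CNnS(\log n)^{5/2}$.

The group $\mathbf K$ has a $\frac1{10}$-net in operator norm with at most $e^{Cn}$ elements. The products of these elements with the matrices $W$ approximate every rotation within Frobenius distance $\sqrt n/2$. Lemma 3 gives
$$n^2/128\le CNnS(\log n)^{5/2}.$$
This forces $N\to\infty$, so $T\ge(N-1)/\rho\geq cN$. The first assertion follows.

If $v(k)\le c_0b^k$, use the value $\ell=\lceil r_b\rceil$ in the definition of $S$. It gives
$$\log S\le\frac{\log n}{2\ell}+\frac{\ell+1}2\log b+\log c_0\le\sqrt{\log b\log n}+C.$$
This proves (3). ∎

### E. Proof of Theorem 3

Throughout this proof, put $L=\log n$ and
$$\ell=\Big\lfloor r_b-\frac{24L^{1/4}}{\sqrt{\log b}}\Big\rfloor,\qquad\nu=(d+1)^\ell,\qquad\zeta=\sqrt{\nu/n}.$$
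In each component $\mathrm V_a$, choose three distinct nodes $a^0,a^+,a^-$.

#### E.1 Local Motions and Permutations

**Lemma 5.** *(i) If a skew matrix $H$ vanishes on pairs with $\operatorname{dist}>1$, then $\tau(e^H)\le C\max_{i,j}|H_{ij}|$.*

*(ii) Every permutation of $\mathrm V$ underlies a signed permutation matrix $P\in\mathrm{SO}(n)$ with $\tau(P)\le C\operatorname{rt}(\Gamma)$.*

*Proof.* (i) Take a matching of $\Gamma$. For each of its edges $\{a,a'\}$, take nodes $i\in \mathrm V_a$ and $j\in \mathrm V_{a'}$, and a number $h$ with $|h|\le1/9$. Choose also $i'\in \mathrm V_a$ and $j'\in \mathrm V_{a'}$ with $|A_{i'j'}|\ge1$.

Apply Lemma 2 with the blocks
$$D_a=\epsilon\,e_ie_{i'}^\top,\qquad D_{a'}=\epsilon\,\frac{9h}{A_{i'j'}}\,e_je_{j'}^\top,$$
where the edges have independent uniform signs $\epsilon$ and unmatched blocks are zero. Averaging shows that $\sum hB_{ij}\in\mathcal C$.

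The edges of $\Gamma$ split into $d+1$ matchings. So, modulo $\mathfrak k$, the matrix $H$ is a sum of at most $(d+1)s^2$ matrices with this pattern. Convexity and scaling give (i).

(ii) A rotation through $\pi/2$ exchanges two nodes up to sign. Thus permutations within components have zero cost. By (i), a permutation of the nodes $a^0$ costs at most $C\operatorname{rt}(\Gamma)$.

Place a token on each node. Form the bipartite multigraph that joins the source component of each token to its destination component. Add $s-|\mathrm V_a|$ dummy edges between the two copies of $a$. The multigraph is now $s$-regular, so it splits into $s$ perfect matchings.

For each matching in turn, move the corresponding tokens to the nodes $a^0$ and route them. For a dummy edge any token may be used, since it returns to the same component. Finally, permute within the components. ∎

#### E.2 Small Rotations at Long Distance

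Let $\widetilde\Gamma$ be the bipartite graph on the nodes $a^\pm$ in which $a^+$ is adjacent to $a'^-$ whenever $\{a,a'\}$ is an edge of $\Gamma$. Write $\widetilde d$ for its distance.

**Lemma 6.** *There are a proper edge coloring of $\widetilde\Gamma$ and a set $\mathcal W$ of words in the colors, of length at most $\ell$, with these properties.*

*(i) The set $\mathcal W$ is closed under taking prefixes, and it has at most $Cb^k$ words of length $k$.*

*(ii) If $\widetilde d(y,x)=k\le\ell$, then some word in $\mathcal W$ lists the colors along a path of length $k$ from $y$ to $x$.*

*Proof.* If $b=d-1$, color the edges with $d$ colors by König's theorem. Take all words without two equal consecutive letters.

If $\Gamma$ is a Cayley graph, give the edge $\{g^+,(g\sigma)^-\}$ the color $\sigma$, for each generator $\sigma$. Left translations preserve this coloring. Take the words read from the root in breadth-first trees of depth $\ell$ rooted at $1^+$ and at $1^-$. At most $2v(k)$ of them have length $k$. ∎

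For a color $\sigma$, let $M_\sigma=\sum B_{a^+a'^-}$, summed over the edges of that color. Put $\alpha_k=b^{-k}$. For $w=\sigma_1\cdots\sigma_k\in\mathcal W$, define
$$Y_w=e^{\alpha_kM_{\sigma_k}}\cdots e^{\alpha_1M_{\sigma_1}}.$$
The empty word gives $I$. Every $Y_w$ fixes the vectors $e_{a^0}$.

**Lemma 7.** *If $\widetilde d(x,y)\le\ell$, then $e_y=\sum_{w\in\mathcal W}c_wY_w^\top e_x$ for some coefficients with $\sum_w|c_w|\le C^\ell b^{\ell^2/2}$.*

*Proof.* Put $\theta_k=\alpha_1\cdots\alpha_k=b^{-k(k+1)/2}$. Summing geometric series gives
$$\sum_{1\le k_1<\dots<k_i}\alpha_{k_1}\cdots\alpha_{k_i}=\theta_i\prod_{h=1}^i(1-b^{-h})^{-1}\le C\theta_i.$$
Entrywise, we have $|e^{\alpha M_\sigma}|\le I+\alpha|M_\sigma|$, and $|M_\sigma|$ has row sums at most one. Reaching distance $j$ requires at least $j$ of the factors $|M_\sigma|$. Hence
$$\sum_{z:\ \widetilde d(x,z)=j}|(Y_w)_{xz}|\le C\sum_{i\ge j}\theta_i\le C\theta_j.\tag{7}$$

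Let $\widetilde d(x,y)=k$, and take the word $w$ from Lemma 6(ii). Row $x$ of $Y_w$ vanishes beyond distance $k$. An entry at distance exactly $k$ requires a move in every factor. Since the coloring is proper, $y$ is the only node from which these moves lead to $x$. Therefore
$$Y_w^\top e_x=\pm\Big(\prod_{i=1}^k\sin\alpha_i\Big)e_y+\sum_{z:\ \widetilde d(x,z)<k}(Y_w)_{xz}e_z.\tag{8}$$
Moreover $\prod_{i\le k}\sin\alpha_i\ge c\theta_k$, since $\sum_i\alpha_i^2<\infty$.

Let $\gamma_k$ be the least bound on $\sum_w|c_w|$ that suffices to represent $\theta_ke_y$ for all pairs at distance $k$. Then $\gamma_0\le1$. Equations (7) and (8) give
$$\gamma_k\le C\Big(1+\sum_{j<k}\gamma_j\Big).$$
Thus $\gamma_k\le C^{k+1}$. Dividing by $\theta_k$ proves the lemma. ∎

Let $\mathcal N$ be the graph on $\mathrm V$ with the edges $\{a^0,y\}$ for which $\widetilde d(a^+,y)\le\ell$. Its maximum degree is at most $\nu$. It has at least $m\,v(\ell)$ edges, since balls of $\widetilde\Gamma$ project onto balls of $\Gamma$.

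**Lemma 8.** *Let $Z$ be skew and supported on $\mathcal N$. There are skew matrices $Z_w$, $w\in\mathcal W$, depending linearly on $Z$, such that*
$$\sum_wZ_w=Z,\qquad\sum_w\|Z_w\|\le\Lambda\max_{i,j}|Z_{ij}|,\qquad\Lambda=C^\ell b^{\ell^2/2}.$$
*For a fixed ordering of $\mathcal W$, the product $g_Z(t)=\prod_we^{tZ_w}$ satisfies $\tau(g_Z(t))\le C\ell$ for every real $t$.*

*Proof.* Write $Z=\sum_a(e_{a^0}z_a^\top-z_ae_{a^0}^\top)$, where $z_a$ is supported on the ball of radius $\ell$ about $a^+$. Fix one representation in Lemma 7 for each pair. This gives
$$z_a=\sum_wc_{a,w}Y_w^\top e_{a^+},\qquad|c_{a,w}|\le\nu\,C^\ell b^{\ell^2/2}\max_{i,j}|Z_{ij}|,$$
with coefficients linear in $Z$. Put
$$D_w=\sum_ac_{a,w}B_{a^0a^+}\in\mathfrak k,\qquad Z_w=Y_w^\top D_wY_w.$$
Since $Y_w$ fixes each $e_{a^0}$, we have $\sum_wZ_w=Z$. Also $\|Z_w\|=\max_a|c_{a,w}|$ and $|\mathcal W|\le C^\ell$. This gives the norm bound.

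The words of $\mathcal W$ form a rooted tree, which we order by a depth-first traversal. In the product
$$g_Z(t)=\prod_wY_w^\top e^{tD_w}Y_w,$$
the factors $e^{tD_w}$ have zero cost. If $w'=w\sigma$ has length $k$, then $Y_{w'}Y_w^\top=e^{\alpha_kM_\sigma}$, which costs at most $Cb^{-k}$ by Lemma 5(i).

For any two words, $Y_wY_{w'}^\top$ is a product of such factors and their inverses along the tree path between them. The closed traversal uses each tree edge twice. The total cost is therefore at most $C\sum_{k\le\ell}b^k\,b^{-k}=C\ell$. ∎

Call a rotation *elementary* if it has one of the following forms.

(a) It is $Pe^ZP^\top$, where $P$ is a permutation matrix, and $Z$ is skew and supported on $\mathcal N$ with $|Z_{ij}|\le\zeta$.

(b) It is a product of rotations in disjoint coordinate planes.

**Lemma 9.** *Every elementary rotation is within operator distance $n^{-10}$ of a rotation $U$ with $\tau(U)\le\operatorname{rt}(\Gamma)e^{CL^{1/4}}$.*

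*Proof.* For form (b), split the planes into $s$ groups of at most $m$ planes each. For each group, a suitable permutation moves its planes into distinct components. The corresponding conjugate lies in $\mathbf K$. Lemma 5(ii) gives the cost $C\operatorname{rt}(\Gamma)$, with no error.

For form (a), Lemma 5(ii) supplies $P$ up to signs, and the signs can be absorbed in $Z$. It remains to approximate $e^Z$. We use the triple product construction of [16]. Put $g_1=g_Z$ and
$$g_{k+1}(t)=g_k(x_kt)\,g_k(y_kt)^{-1}g_k(x_kt),\qquad x_k=\frac1{2-2^{1/(k+1)}},\quad y_k=2^{1/(k+1)}x_k.$$
These numbers satisfy
$$2x_k-y_k=1,\qquad2x_k^{k+1}=y_k^{k+1},\qquad2x_k+y_k<6.$$
By induction and the Baker–Campbell–Hausdorff formula, $g_k(t)=\exp(tZ+O(t^{k+1}))$.

Take $p=\lceil L^{1/4}\rceil$. Lemma 8 gives $\tau(g_p(1))\le C3^p\ell\le e^{CL^{1/4}}$.

The curve $g_p(t)$ is a product of exponentials $e^{tR}$ of skew matrices whose norms sum to at most $6^p\Lambda\zeta$. Its derivative of order $p+1$ therefore has norm at most $(6^p\Lambda\zeta)^{p+1}$. The same bound holds for $e^{tZ}$. Taylor's formula gives
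$$\|g_p(1)-e^Z\|\le(6^p\Lambda\zeta)^{p+1}.$$
By the choice of $\ell$,
$$\tfrac12(L-\ell^2\log b)\ge\tfrac12(r_b-\ell)\,r_b\log b\ge12L^{3/4}.$$
Hence $\log(6^p\Lambda\zeta)\le-12L^{3/4}+C\sqrt L\le-10L^{3/4}$. The error is at most $e^{-10L}=n^{-10}$. ∎

#### E.3 Reaching an Arbitrary Rotation

Let $q=|\mathcal N|/\binom n2$, where $|\mathcal N|$ is the number of edges. The bounds on $\mathcal N$ give
$$\frac n{2\nu}\le\frac1q\le\frac{Cn}{v(\ell)}.$$

**Lemma 10.** *For every $X\in\mathrm{SO}(n)$ there are $N\le C/q$ elementary rotations such that*
$$\|U_N\cdots U_1-X\|_F\le\tfrac12\|X-I\|_F.$$

*Proof.* Write $X=e^H$ with $H$ skew and $\|H\|\le\pi$. Then $\|H\|_F\le\frac\pi2\|X-I\|_F$.

Split $H=H'+H''$, where $H''$ contains the entries of absolute value greater than $\zeta$. The rows of $H$ have Euclidean norm at most $\pi$. So each row of $H''$ has at most $\pi^2/\zeta^2$ nonzero entries, and its absolute sum is at most $\pi^2/\zeta$. It follows that $\|H'\|\le C/\zeta$.

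*Small entries.* Relabel $\mathcal N$ by a uniform random permutation. Let $G'$ be $q^{-1}$ times the restriction of $H'$ to the relabeled edges. A given pair is selected with probability $q$. Two given pairs with one common node are both selected with a probability $q_2\le q\min\{1,\nu/(n-2)\}$. Thus $\mathbb EG'=H'$, $\mathbb E\|G'\|_F^2=\|H'\|_F^2/q$, and
$$\mathbb E[G'G'^\top]=q^{-2}\Big(q_2H'H'^\top+(q-q_2)\operatorname{diag}(H'H'^\top)\Big).$$
Since $\zeta^2=\nu/n$, this matrix has norm at most $C/q$.

*Large entries.* Split the support of $H''$ into $k=\lfloor\pi^2/\zeta^2\rfloor+1\le C/q$ matchings, some possibly empty. Let $G''$ be $k$ times the restriction of $H''$ to a uniformly chosen one. Then
$$\mathbb EG''=H'',\qquad\mathbb E[G''G''^\top]=k\operatorname{diag}(H''H''^\top).$$

*The random product.* Let $G$ equal $2G'$ or $2G''$, each with probability $1/2$. For a suitable $\kappa=C/q\ge\pi$,
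$$\mathbb EG=H,\qquad\mathbb E\|G\|_F^2\le\kappa\|H\|_F^2,\qquad\|\mathbb E[GG^\top]\|\le\kappa.$$
Take $N=\lceil100\kappa\rceil$, and let $U_1,\dots,U_N$ be independent copies of $e^{G/N}$. They are elementary, because $Nq\geq2$.

Put $\bar U=\mathbb EU_1$, so that $\|\bar U\|\le1$. The terms of
$$U_N\cdots U_1-\bar U^N=\sum_{j=1}^N\bar U^{N-j}(U_j-\bar U)U_{j-1}\cdots U_1$$
are martingale differences. Therefore
$$\mathbb E\|U_N\cdots U_1-\bar U^N\|_F^2\le N\,\mathbb E\|U_1-I\|_F^2\le\frac\kappa N\|H\|_F^2.\tag{9}$$

For the bias, write $e^{G/N}=I+G/N+GRG/N^2$. The spectral theorem allows $\|R\|\le1/2$. Testing against a matrix of unit Frobenius norm and applying the Cauchy–Schwarz inequality gives
$$\|\mathbb E[GRG]\|_F\le\|\mathbb E[GG^\top]\|^{1/2}\big(\mathbb E\|RG\|_F^2\big)^{1/2}\le\frac\kappa2\|H\|_F.$$
The corresponding remainder for $H$ has norm at most $\frac\pi2\|H\|_F$. Hence $\|\bar U-e^{H/N}\|_F\le\kappa\|H\|_F/N^2$, and telescoping gives
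$$\|\bar U^N-e^H\|_F\le\frac\kappa N\|H\|_F.\tag{10}$$
By (9) and (10), some outcome has error at most $0.11\|H\|_F\le\frac12\|X-I\|_F$. ∎

**Lemma 11.** *If $X\in\mathrm{SO}(n)$ and $\|X-I\|_F\le n^{-6}$, then $\tau(X)\le Cq^{-1}L\,(\operatorname{rt}(\Gamma)+\ell)$.*

*Proof.* Take $N_0=\lceil3L/q\rceil$ independent random relabelings of $\mathcal N$. A given pair is missed by all of them with probability at most $n^{-3}$. So some choice covers every pair. Fix this choice, and assign each pair to one relabeling that covers it. Let $P_1,\dots,P_{N_0}$ be the corresponding matrices from Lemma 5(ii).

Every skew $H$ can now be written as $H=\sum_jP_jZ^{(j)}P_j^\top$. Each $Z^{(j)}$ is linear in $H$, is supported on $\mathcal N$, and has entries of absolute value at most $\|H\|$. Define
$$\Phi(H)=\prod_jP_j\,g_{Z^{(j)}}(1)\,P_j^\top.$$
By Lemmas 5 and 8, $\tau(\Phi(H))\le CN_0(\operatorname{rt}(\Gamma)+\ell)$.

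The matrix $\Phi(H)$ is a product of exponentials of skew matrices that are linear in $H$ and sum to $H$. Their norms sum to at most $N_0\Lambda\|H\|\le n^2\|H\|$, because $\Lambda\le n^{1/2+o(1)}$. Taylor's formula gives
$$\|\Phi(H)-I-H\|\le\tfrac12n^4\|H\|^2.$$
On the ball $\|H\|\le n^{-5}$, it follows that $\|\log\Phi(H)-H\|\le n^{-5}/2$.

We also have $\|\log X\|\le n^{-5}/2$. So the continuous map
$$H\mapsto\log X+H-\log\Phi(H)$$
sends this ball of $\mathfrak{so}(n)$ into itself. By Brouwer's theorem it has a fixed point, and there $\Phi(H)=X$. ∎

We can now finish the proof of Theorem 3. Let $X\in\mathrm{SO}(n)$. Lemmas 9 and 10 give a rotation $X'$ with
$$\tau(X')\le q^{-1}\operatorname{rt}(\Gamma)e^{CL^{1/4}},\qquad\|X'^{-1}X-I\|_F\le\tfrac12\|X-I\|_F+n^{-8}.$$
Replace $X$ by $X'^{-1}X$ and repeat. Initially $\|X-I\|_F\le2\sqrt n$, so Lemma 11 applies after $O(L)$ repetitions. Adding the costs gives
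$$\tau(X)\le\frac{n\operatorname{rt}(\Gamma)}{v(\ell)}\,e^{CL^{1/4}}.$$
Finally, $v(r_b)\le(d+1)^{\lceil r_b-\ell\rceil}v(\ell)\le e^{CL^{1/4}}v(\ell)$. Lemma 1(iii) completes the proof. ∎

### F. Proof of Theorem 4

The lower bounds on $T^*$ follow from (3). By (2), the routing number is $O(\log^2n)$, and it can be absorbed in the exponential factor of Theorem 3. It remains to bound $v(r_b)$ from below.

(i) In a $\delta$-expander, a set of $k\le m/2$ vertices has at least $\delta k/2$ outgoing edges. Balls of radius at most $r_{d-1}$ have $n^{o(1)}$ vertices, so each unit increase in the radius multiplies their size by at least $1+\delta/(2d)$. Hence $v(r_{d-1})\ge e^{c\sqrt{\log n}}$. Apply Theorem 3 with $b=d-1$.

(ii) We have $b^{r_b}=\exp\sqrt{\log b\log n}$, so Theorem 3 and (3) give (4).

(iii) The hypothesis gives $v(r_{d-1})\ge\frac12(d-1)^{\lfloor r_{d-1}\rfloor}$. Part (ii) applies with $b=d-1$. ∎
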